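# A Short Proof That Deriving a Position Specific Score Matrix from Examples Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A position-specific score matrix (PSSM) of length $L$ classifies a sequence as positive when some substring of length $L$ scores at least a threshold. Akutsu, Bannai, Miyano and Ott showed that, when $L$ is part of the input, it is NP-hard to decide whether some PSSM agrees with given positive and negative examples. We give a shorter reduction from 3SAT, which uses one string per variable, one string per clause and the all-zero string. It works over any alphabet with at least two letters, with positive examples of length $L+1$ and negative examples of length $L$. We also note that the problem is solvable in linear time when the alphabet and $L$ are both fixed.

## 1 Introduction

PSSMs are a standard way of describing motifs in DNA and protein sequences, and their entries are normally learned from data. Akutsu, Bannai, Miyano and Ott [1] asked for the complexity of the exact form of this task: *is there a PSSM that detects a motif in every positive sequence and in no negative sequence?* Their main theorem is that this problem is NP-hard, and their proof needs only two letters. They also gave a polynomial time algorithm for matrices of fixed size. A later version of that work is [2]; all comparisons below are with the proof in [1].

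The reduction in [1] turns each clause into a long positive example, made of three blocks separated by padding. It needs a marker position, quadratically many negative examples to exclude misaligned substrings, and further negative examples to keep the truth assignment consistent.

We instead let *variables* be the positive examples and *clauses* the negative ones. The example for a variable contains a single 1 and has just two substrings of length $L$, one for each literal. The choice between them is the truth value. There are no misaligned substrings, and the padding, the marker and the consistency examples all disappear. The proof relies only on the NP-hardness of 3SAT [5].

One ingredient is old. Setting unit vectors against the zero vector and the incidence vectors of sets goes back to Blum and Rivest [3]. The same device, with the scores $1$ and $-2$ used below, appears in [1] in the hardness proof for a mixture of *two* PSSMs. What we add is that a shift by one letter can supply the choice that the second matrix supplies there.

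## 2 Deriving a Single PSSM

Let $\Sigma$ be a finite alphabet and $L$ a positive integer. We write $S[k]$ for the $k$-th letter of a string $S$. A *window* of a string is a contiguous substring of length $L$.

**Definition 1 (PSSM)**
A PSSM $f$ assigns a real number $f_k(a)$ to each position $k \in \{1,\ldots,L\}$ and letter $a \in \Sigma$. The *score* of a string $S$ of length $L$ is $f(S)=\sum_{k=1}^{L} f_k(S[k])$.

**Problem 1 (PSSM derivation [1])**
The input consists of $\Sigma$, $L$ and two finite sets $POS$ and $NEG$ of strings over $\Sigma$. A solution is a PSSM $f$ and a real threshold $\Theta$ such that:

- every string in $POS$ has a window of score at least $\Theta$,
- no string in $NEG$ has a window of score at least $\Theta$.

**Theorem 1.** For every fixed $\Sigma$ with $|\Sigma|\ge 2$, and with $L$ part of the input, it is NP-hard to decide whether Problem 1 has a solution. This holds even if all positive examples have length $L+1$ and all negative examples have length $L$.

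(Proof) Call two of the letters 0 and 1. Take a 3SAT instance with variables $x_1,\ldots,x_n$ and clause set $C$, and put $L=2n$. Identify the literal $x_i$ with position $2i-1$ and the literal $\overline{x_i}$ with position $2i$. A clause is then a nonempty set of at most three positions. For a set $A$ of positions, let $S(A)$ be the string of length $L$ with 1 at the positions in $A$ and 0 elsewhere. Define (see Fig. 1)

$$POS=\{\,P^i=0^{2i-1}\,1\,0^{2n-2i+1} \mid i=1,\ldots,n\,\},\qquad NEG=\{\,0^L\,\}\cup\{\,S(c)\mid c\in C\,\}.$$

These sets can be written down in polynomial time. The string $P^i$ has exactly two windows, $S(\{2i\})$ and $S(\{2i-1\})$, and each negative example is its own only window.

First suppose that $C$ has a satisfying assignment. Let $f_k(1)=1$ if literal $k$ is false and $f_k(1)=-2$ if it is true. Let all other entries be 0, and let $\Theta=1$. One of $x_i$ and $\overline{x_i}$ is false, so $P^i$ has a window of score 1. Each clause $c$ contains a true literal, so $f(S(c))\le -2+1+1=0$. Also $f(0^L)=0$. Hence $(f,\Theta)$ is a solution.

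Conversely, let $(f,\Theta)$ be a solution. Put $w_k=f_k(1)-f_k(0)$ and $t=\Theta-f(0^L)$. Then $t>0$ because $0^L\in NEG$. Since $f(S(A))=f(0^L)+\sum_{k\in A}w_k$, we have

$$f(S(A))\ge\Theta \iff \sum_{k\in A}w_k\ge t .$$

For each $i$, the positive example $P^i$ therefore gives a literal $k\in\{2i-1,2i\}$ with $w_k\ge t$. Choose one such literal, and set $x_i$ so that it is false. Every false literal $k$ now has $w_k\ge t$. If all literals of a clause $c$ were false, then $\sum_{k\in c}w_k\ge |c|\,t\ge t$, contradicting $S(c)\in NEG$. So the assignment satisfies $C$. □

| Origin | Example | Set | Windows | Scores |
|---|---|---|---|---|
| variable $x_1$ | 0100000 | $POS$ | 010000, 100000 | $1,\ -2$ |
| variable $x_2$ | 0001000 | $POS$ | 000100, 001000 | $1,\ -2$ |
| variable $x_3$ | 0000010 | $POS$ | 000001, 000010 | $-2,\ 1$ |
| $x_1\vee\overline{x_2}\vee x_3$ | 100110 | $NEG$ | 100110 | $0$ |
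| $\overline{x_1}\vee x_2\vee x_3$ | 011010 | $NEG$ | 011010 | $0$ |
| zero string | 000000 | $NEG$ | 000000 | $0$ |

Figure 1: The whole instance for a formula with two clauses. Making $x_1,x_2$ true and $x_3$ false gives $(f_1(1),\ldots,f_6(1))=(-2,1,-2,1,1,-2)$ and $\Theta=1$.

The companion result for matrices of fixed size is proved in [1] with arrangements of hyperplanes. It also has a short proof.

**Theorem 2.** For fixed $\Sigma$ and fixed $L$, Problem 1 is solvable in linear time.

(Proof) Whether $(f,\Theta)$ is a solution depends only on the set $W=\{S\in\Sigma^L \mid f(S)\ge\Theta\}$. We may multiply $f$ and $\Theta$ by any positive constant without changing $W$. So a given $W\subseteq\Sigma^L$ arises in this way exactly when the linear system

$$f(S)\ge\Theta\quad(S\in W),\qquad f(S)\le\Theta-1\quad(S\in\Sigma^L\setminus W)$$

in the unknowns $f_k(a)$ and $\Theta$ is feasible. The number and the size of these systems are constants, so all of them are solved in constant time. For each feasible $W$, one scan of the examples tests whether every positive example, and no negative example, has a window in $W$. If some $W$ passes, output a solution of its system. Otherwise Problem 1 has no solution. □

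The constant factor here is doubly exponential in $L$. Moreover, the method of [1] also handles position-independent scores with unbounded $L$, which this enumeration does not.

## 3 Concluding Remarks

We have reproved the hardness theorem of [1] on a more restricted class of instances. For a formula with $n$ variables and $m$ clauses, the two reductions compare as follows.

| | Reduction in [1] | Theorem 1 |
|---|---|---|
| Matrix length $L$ | $4n$ | $2n$ |
| Windows per positive example | $16n+1$ | $2$ |
| Number of examples | about $8n^2+m$ | $n+m+1$ |
| Argument for misaligned windows | needed | none |
| Examples enforcing consistency | $n$ | none |

The length $L+1$ in Theorem 1 cannot be lowered unless P = NP. If every positive example has length $L$, then after scaling, Problem 1 asks for $f(P)\ge\Theta$ for each $P\in POS$ and $f(S)\le\Theta-1$ for each window $S$ of a negative example. This is a linear program of polynomial size, as observed in [1] for the case where all examples have length $L$.

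Problem 1 is related to multiple-instance learning of halfspaces, where an example is a set of points and is positive when one of its points lies in the halfspace. Diochnos, Sloan and Turán [4] showed that deciding whether a consistent halfspace exists is NP-complete. Their result does not directly give Theorem 1, because their sets are arbitrary, whereas the windows of a string must be overlapping shifts of one another. In the proof above, that shift is what encodes the truth assignment.
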